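# The Exact Cost of Lazy Updates under Slow Change

Claude

*Autonomous unpublished manuscript*

## Table of Contents

- A. Slow change and lazy updates
- B. Optimal scheduling
- C. Oblivious drift
- D. Related work
- E. Discussions

## A SLOW CHANGE AND LAZY UPDATES

In this section, we ask how much a scheduler can save when weights change slowly. MONGOOSE (Chen et al., 2021) stores old copies of $n$ weight vectors in hash tables and rehashes them in batches. Its analysis prices both drift and noise by one quantity, $\|g\|_2$. We determine what the best scheduler pays, for every batch cost function of this kind.

**Settings.** There are weights $w_1,\dots,w_n\in\mathbb R^d$ with stored copies $v_i$. The errors $x_i=w_i-v_i$ start at zero. In each round $w_i$ moves by $\mu_i+\xi_i$. The *drift* $\mu_i$ is determined by the past. The *noise* $\xi_i$ has conditional mean zero and variance $\gamma_i=\mathbb E[\|\xi_i\|^2\mid\text{past}]$. We assume

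$$\sum_i\|\mu_i\|^2\le C_1^2,\qquad \sum_i\gamma_i^2\le C_2^2,\qquad \|\xi_i\|\le b. \tag{1}$$

The case $b=\infty$ is the slow change assumption as used by Chen et al. The past includes the scheduler's actions, since in training the tables decide which neurons receive gradients.

After seeing the new weights, the scheduler *refreshes* some number $r$ of coordinates by setting $v_i=w_i$, and pays $T_r$. We have $T_0=0$. For $r\ge1$, the cost $T_r$ is positive and non-decreasing, and $t_r=T_r/r$ is non-increasing. In particular, $T$ is subadditive.

After every round, fewer than $s$ coordinates may have $\|x_i\|>\epsilon$. In MONGOOSE, $s=n^a$ and these coordinates are handled at query time. We take $n$ and $s\le n/8$ to be powers of two.

The amortized cost is the limit superior of the expected cost per round. We write $\mathrm{OPT}$ for the best amortized cost that a possibly randomized scheduler can guarantee under Eq. 1. Put

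$$\lambda_1=C_1/\epsilon,\qquad \lambda_2=C_2/\epsilon^2,\qquad g_r=t_{\max(r,s)}.$$

The bound stated in Section B.2.1 of Chen et al. is $O((\lambda_1+\lambda_2)\|g\|_2\log n)$.

**Results.** Let $a$ be the sequence $T_r/\sqrt r$, with $r$ running over the powers of two from $s$ to $n$. There are four different prices. The last column evaluates them for $s=\sqrt n$ and $T_r=\sqrt{s\max(r,s)}$.

| Movement | Optimal price | Example |
|---|---|---|
| Drift fixed in advance | $\ell_2$ norm of $a$ | $n^{1/4}\log^{1/2}n$ |
| Adaptive drift | $\ell_{2/3}$ quasi-norm of $a$ | $n^{1/4}\log^{3/2}n$ |
| Noise with small jumps | $\ell_{2/5}$ quasi-norm of $a$ | $n^{1/4}\log^{5/2}n$ |
| Noise that exceeds $\epsilon$ in $K$ jumps, $K$ fixed | a bottleneck over chains of $K$ batch sizes | $n^{1/4+1/(4K)}$ |

Each price has matching upper and lower bounds up to constant factors. Only the first is $\Theta(\|g\|_2)$ in general. In particular, no scheduler achieves the variance term stated by Chen et al. That term can be too small by a polynomial factor, and by a logarithmic factor even when jumps are small.

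## B OPTIMAL SCHEDULING

One scheduler gives all the upper bounds of this section, and two adversaries give the lower bounds. We proceed as follows.

- Section B.1 states the main theorem, and Section B.2 reduces it to three lemmas.
- Sections B.3 and B.4 construct and analyze the scheduler.
- Section B.5 selects the batch sizes that matter.
- Sections B.6 and B.7 prove the lower bounds.
- Section B.8 evaluates the bounds and compares them with MONGOOSE.

### B.1 MAIN RESULT

A *scale* is a power of two, and it is *admissible* if it lies in $[s,n/8]$. Let $D_m$ be the set of scales in $[m,n]$. Define $a_r=T_r/\sqrt r$ and

$$A_p(m)=\Big(\sum_{r\in D_m}a_r^p\Big)^{1/p},\qquad G_K(m)=\min_{n=N_0\ge\dots\ge N_K=m}\ \max_{1\le\ell\le K}\sqrt{N_{\ell-1}}\;t_{N_\ell}.$$

The minimum is over chains of scales, and we call $\sqrt{N_{\ell-1}}\,t_{N_\ell}$ a *link* of the chain. Grouping terms by scale gives $\|g\|_2=\Theta(A_2(s))$. For a function $V$ on scales, let

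$$\mathcal R[V]=\max_{m\text{ admissible}}\min\big\{T_m,\ \lambda_1A_{2/3}(m)+\lambda_2V(m)\big\}.$$

**Theorem B.1** (Optimal amortized cost)**.** *The following hold for every cost function and every $d\ge1$, with absolute implied constants.*

1. *(Fine noise.) If $b\le\epsilon/(2\log_2n)$ and $C_2\le b^2\sqrt s$, then*
$$\mathrm{OPT}=\Theta(\mathcal R[A_{2/5}]).$$
2. *(Coarse noise.) Let $K\ge2$ be an integer with $\epsilon/K<b<\epsilon/(K-1)$, and let $\delta=1-(K-1)b/\epsilon$. Alternatively, let $\epsilon<b\le\infty$ and $K=\delta=1$. Then*
$$\Omega(K^{-3})\cdot\mathcal R[G_K]\ \le\ \mathrm{OPT}\ \le\ O(K^{5/2}\delta^{-3})\cdot\mathcal R[G_K].$$

*The upper bounds are attained by deterministic schedulers.*

The condition $C_2\le b^2\sqrt s$ says that jumps of size $b$ can spend the variance budget on $s$ coordinates. It is needed only for the lower bound.

The formula simplifies when change is slow enough that $\lambda_1A_{2/3}(s)+\lambda_2V(s)=O(T_s)$. For both choices of $V$, we then have

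$$\mathcal R[V]=\Theta\big(\lambda_1A_{2/3}(s)+\lambda_2V(s)\big). \tag{2}$$

This holds because $A_p$ and $G_K$ are non-increasing in $m$. For $G_K$, take a chain ending below $m$ and replace each $N_\ell$ by $\max(N_\ell,m)$. Links with $N_{\ell-1}\ge m$ do not grow. The others become $\sqrt m\,t_m$, which is at most the link where the chain first fell below $m$.

### B.2 PROOF OF THEOREM B.1

We begin with the reason for the exponents. A scheduler must divide the tolerance $\epsilon$ among the scales. Suppose scale $r$ receives a band of width $h_r$. Drift that carries $r$ coordinates across it costs $C_1a_r/h_r$ per round, and diffusion costs $C_2a_r/h_r^2$. The adversary can attack all bands at once, so these costs combine in $\ell_2$. Minimizing subject to $\sum h_r=\epsilon$ gives $2/3$ and $2/5$. Large jumps skip bands, which leaves only $K$ useful groups of them.

The next three lemmas make this precise. Their proofs are in the later subsections.

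**Lemma B.2** (Scheduler)**.** *Let $m$ be admissible with $\lambda_1A_{2/3}(m)\le T_m$, and let $0<\delta\le1$. Split $D_m$ into $k$ blocks of consecutive scales, where $k=1$ or $(k-1)b\le(1-\delta)\epsilon$. Put*

$$\Gamma_B=\sqrt{\max B}\;t_{\min B},\qquad \Gamma=\Big(\sum_B\Gamma_B^{2/5}\Big)^{5/2},$$

*where $B$ runs over the blocks. Some deterministic scheduler has amortized cost at most*

$$O\big(\delta^{-3}(\lambda_1A_{2/3}(m)+\lambda_2\Gamma)\big)+T_m\mathbf 1[m>s].$$

**Lemma B.3** (Drift and fine noise)**.** *For every admissible $m$, we have $\mathrm{OPT}=\Omega(\min\{T_m,\lambda_1A_{2/3}(m)\})$. If $C_2\le b^2\sqrt s$, we also have $\mathrm{OPT}=\Omega(\min\{T_m,\lambda_2A_{2/5}(m)\})$.*

**Lemma B.4** (Coarse noise)**.** *If $Kb>\epsilon$, then $\mathrm{OPT}=\Omega(K^{-3}\min\{T_m,\lambda_2G_K(m)\})$ for every admissible $m$.*

*Proof of Theorem B.1.* The lower bounds follow from Lemmas B.3 and B.4, since $\min\{T,X+Y\}\le\min\{T,X\}+\min\{T,Y\}$.

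For the upper bounds, write $F(m)=\lambda_1A_{2/3}(m)+\lambda_2V(m)$ and $\mathcal R=\mathcal R[V]$. If $F(m)>T_m$ for all admissible $m$, we refresh everything in every round. This costs $T_n\le8T_{n/8}\le8\mathcal R$.

Otherwise, take the smallest admissible $m$ with $F(m)\le T_m$. Then $F(m)\le\mathcal R$. If $m>s$, minimality also gives $T_m\le2T_{m/2}\le2\mathcal R$. It remains to choose the blocks in Lemma B.2.

For Part 1, use singleton blocks and $\delta=1/2$, so that $\Gamma=A_{2/5}(m)$. For Part 2, take an optimal chain. Use the scales in $[N_1,N_0]$ as one block and those in each nonempty $[N_\ell,N_{\ell-1})$, $\ell\ge2$, as the others. Every $\Gamma_B$ is at most $G_K(m)$, so $\Gamma\le K^{5/2}G_K(m)$. □

### B.3 SCHEDULER AND POTENTIAL FUNCTION

We work under the hypotheses of Lemma B.2 and write $A=A_{2/3}(m)$.

**Definition of the bands.** For a scale $r$ in block $B$, let

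$$h_r=\frac{\delta\epsilon}{16}\left[\Big(\frac{a_r}{A}\Big)^{2/3}+\Big(\frac{\Gamma_B}{\Gamma}\Big)^{2/5}\Big(\frac r{\max B}\Big)^{1/8}\right].$$

Since $\sum_{j\ge0}2^{-j/8}<13$, we have $\sum_rh_r\le\delta\epsilon$.

Band $r$ is $[\alpha_r,\theta_r]$, where $\theta_r=\alpha_r+h_r$ and $\alpha_n=0$. We set $\alpha_{r/2}=\theta_r$ if $r$ and $r/2$ share a block, and $\alpha_{r/2}=\theta_r+b$ otherwise. Thus smaller scales have higher bands, and $\theta_m\le\epsilon$.

**Definition of the scheduler.** Let $y_i=x_i+\mu_i+\xi_i$ be the errors after the weights move. Find the largest $r\in D_m$ for which at least $r$ coordinates have $\|y_i\|>\theta_r$, and refresh all those coordinates. If there is no such $r$, do nothing. After every round,

$$\#\{i:\|x_i\|>\theta_r\}<r\qquad\text{for all }r\in D_m. \tag{3}$$

Indeed, scales larger than the chosen one satisfy this by maximality, and for the others the count is zero.

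So fewer than $m$ errors exceed $\epsilon$. If $m>s$, we add these coordinates to the batch. This costs at most $T_m$ more and preserves Eq. 3. The scheduler never needs to distinguish drift from noise.

**Definition of the potential.** Let $\phi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is continuously differentiable and satisfies

$$\phi(u)\le3u_+^2,\qquad 0\le\phi'(u)\le\min\{3/2,\,6u_+\},\qquad |\phi''|\le6\ \text{ a.e.} \tag{4}$$

With $t_{2n}=0$ and $d_r=t_r-t_{2r}\ge0$, define

$$\psi(x)=\sum_{r\in D_m}d_r\,\phi\Big(\frac{\|x\|-\alpha_r}{h_r}\Big),\qquad \Psi=\sum_i\psi(x_i).$$

This potential involves no sorting, which is what lets us take expectations over the noise.

**Lemma B.5** (Refresh move)**.** *A batch chosen by the threshold rule costs at most the decrease it causes in $\Psi$.*

*Proof.* Suppose $q\ge r$ coordinates are refreshed at scale $r$. Each had potential at least $\sum_{r'\ge r}d_{r'}=t_r$, and $T_q=qt_q\le qt_r$. □

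### B.4 BOUNDING THE DRIFT AND NOISE MOVES

Fix a round and condition on the past. Let $z_i=x_i+\mu_i$. Put $Z_n=[n]$, and $Z_r=\{i:\|z_i\|>\theta_{2r}\}$ for the other $r\in D_m$. We first show that

$$|Z_r|=O(r/\delta^2). \tag{5}$$

This is trivial for $r\ge n/2$. Otherwise, each $i\in Z_r$ has $\|x_i\|>\theta_{4r}$ or $\|\mu_i\|>h_{2r}$. By Eqs. 1 and 3, $|Z_r|\le4r+C_1^2/h_{2r}^2$. Since $a_{2r}\le A$, we have $h_{2r}\ge\delta\epsilon a_{2r}/(16A)$. The hypothesis of Lemma B.2 gives $C_1\le\epsilon T_{2r}/A$. Hence $C_1/h_{2r}\le16\sqrt{2r}/\delta$, which proves Eq. 5.

**Lemma B.6** (Drift move)**.** *We have $\sum_i(\psi(z_i)-\psi(x_i))\le O(\delta^{-2}\lambda_1A)$.*

*Proof.* Let $l_{ir}$ be the length of $[\|x_i\|,\|z_i\|]\cap[\alpha_r,\theta_r]$, taken to be zero if the norm decreases. It vanishes unless $i\in Z_r$. The bands do not overlap, so $\sum_{i,r}l_{ir}^2\le C_1^2$. Therefore

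$$\begin{aligned}
\sum_i(\psi(z_i)-\psi(x_i))&\le\frac32\sum_r\sum_{i\in Z_r}\frac{t_r}{h_r}\,l_{ir}\\
&\le\frac32C_1\Big(\sum_r\frac{|Z_r|t_r^2}{h_r^2}\Big)^{1/2}\\
&\le O(\delta^{-2}\lambda_1)\Big(\sum_ra_r^{2/3}A^{4/3}\Big)^{1/2}.
\end{aligned}$$

The first step uses Eq. 4, the second is Cauchy–Schwarz, and the third uses Eq. 5 and the first term of $h_r$. The last sum equals $A^2$. □

**Lemma B.7** (Noise move)**.** *We have $\sum_i\mathbb E[\psi(y_i)-\psi(z_i)]\le O(\delta^{-3}\lambda_2\Gamma)$.*

*Proof.* If $\|z_i\|>\theta_m$, then $\psi(z_i)$ is already maximal. Otherwise, let $r$ be the largest scale with $\|z_i\|\le\theta_r$, so that $i\in Z_r$. Let $B$ be its block, and put

$$\eta_r=\frac{\delta\epsilon}{16}\Big(\frac{\Gamma_B}\Gamma\Big)^{2/5}\Big(\frac r{2\max B}\Big)^{1/8}.$$

Then $h_r\ge\eta_r$, and $h_{r/2}\ge\eta_r$ if $r/2\in B$. We examine the term of $\psi$ at each scale $r'$.

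**Case 1: $r'>r$.** The term is maximal at $z_i$ and cannot increase.

**Case 2: $r'<r$ and $r'\notin B$.** We have $\alpha_{r'}\ge\theta_r+b\ge\|y_i\|$, so the term stays zero.

**Case 3: $r'<r$ and $r'\in B$.** The term is zero at $z_i$ and at most $3d_{r'}\|\xi_i\|^2/\eta_r^2$ at $y_i$. For $r'=r/2$, this is Eq. 4. For smaller $r'$, the term is at most $d_{r'}$ and is nonzero only if $\|\xi_i\|>h_{r/2}$.

**Case 4: $r'=r$.** The Hessian of $z\mapsto\phi((\|z\|-\alpha_r)/h_r)$ has eigenvalues $\phi''/h_r^2$ and $\phi'/(h_r\|z\|)$. By Eq. 4, the gradient is $6/h_r^2$-Lipschitz. Since $\mathbb E\xi_i=0$, the term increases by at most $3d_r\gamma_i/\eta_r^2$ in expectation.

Since $\sum_{r'\in B}d_{r'}\le t_{\min B}$, coordinate $i$ contributes at most $3t_{\min B}\gamma_i/\eta_r^2$. By Cauchy–Schwarz, the total is at most

$$3C_2\Big(\sum_B\sum_{r\in B}\frac{|Z_r|\,t_{\min B}^2}{\eta_r^4}\Big)^{1/2}\le O(\delta^{-3}\lambda_2)\Big(\sum_B\Gamma_B^{2/5}\Gamma^{8/5}\Big)^{1/2}.$$

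Here we used Eq. 5 and $\sum_{r\in B}\sqrt{r\max B}=O(\max B)$. The last sum equals $\Gamma^2$. □

*Proof of Lemma B.2.* The potential starts at zero and is never negative. The extra refreshes for $m>s$ cannot increase it. Sum Lemmas B.5, B.6 and B.7 over the rounds. □

### B.5 SELECTING SCALES

A single batch can serve several scales. To avoid charging it many times, we pass to scales that interact only weakly.

**Lemma B.8** (Separated scales)**.** *For admissible $m$ and $p\in[2/5,2]$, there is a set $P$ of scales in $[m,n/8]$ with the following properties:*

1. $\big(\sum_{r\in P}a_r^p\big)^{1/p}=\Omega(A_p(m))$*;*
2. *if $r<r'$ lie in $P$, then $T_{r'}\ge16T_r$ and $t_r\ge16t_{r'}$;*
3. $\sum_{r\in P}t_r\min(q,r)\le3T_q$ *for every batch size $q$.*

*Proof.* Consecutive values $a_r,a_{2r}$ differ by a factor of at most $\sqrt2$. So discarding the three scales above $n/8$ loses a constant factor.

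On the remaining scales, write $\mathrm{dist}(r,r')=|\log_2(r/r')|$. Call $r$ a *peak* if $a_{r'}\le2^{\mathrm{dist}(r,r')/4}a_r$ for all $r'$. Given $r_0$, choose $r$ to maximize $2^{-\mathrm{dist}(r_0,r)/4}a_r$. This $r$ is a peak by the triangle inequality, and $a_{r_0}\le2^{-\mathrm{dist}(r_0,r)/4}a_r$. Summing geometric series shows that the peaks carry a constant fraction of $\sum a_r^p$. Let $P$ be the heaviest class of peaks according to $\log_2r\bmod16$. This gives Part 1.

For peaks $r<r'$ at distance $j$, both $T_{r'}/T_r=2^{j/2}a_{r'}/a_r$ and $t_r/t_{r'}=2^{j/2}a_r/a_{r'}$ are at least $2^{j/4}$. This gives Part 2.

For Part 3, the terms with $r\le q$ sum to at most $\frac{16}{15}T_q$. Those with $r>q$ sum to at most $\frac{16}{15}qt_q=\frac{16}{15}T_q$. □

### B.6 LOWER BOUND FOR DRIFT AND FINE NOISE

This subsection proves Lemma B.3. All our adversaries move along one axis, so we take $d=1$.

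*Proof.* Let $\kappa=1$ for drift and $\kappa=2$ for noise. We may assume $\lambda_\kappa>0$. Take $P$ from Lemma B.8 with $p=2/(2\kappa+1)$, and put $\tilde A=(\sum_{r\in P}a_r^p)^{1/p}$. For $r\in P$, define

$$R=\min\Big\{\frac{T_m}2,\frac{\lambda_\kappa\tilde A}{16}\Big\},\qquad h_r=2\epsilon\Big(\frac{a_r}{\tilde A}\Big)^p,\qquad M_r=\Big\lceil\Big(\frac{\epsilon T_r}{Rh_r}\Big)^{1/\kappa}\Big\rceil,\qquad\sigma_r=\frac{h_r}{M_r}.$$

Then $\sum_rh_r=2\epsilon$. The number inside the ceiling is at least one, so

$$\frac{\epsilon T_r}{Rh_r}\le M_r^\kappa\le\frac{4\epsilon T_r}{Rh_r}. \tag{6}$$

The *parent* $r^+$ and *child* $r^-$ of $r$ are the next larger and next smaller members of $P$.

**Definition of a run.** Each scale $r\in P$ always has one active *run*. A run starts with a counter $W_r=0$ and three disjoint sets $S_r^0,S_r^{+1},S_r^{-1}$ of $2r$ coordinates each. It is *climbing* until $|W_r|=h_r$, and *ready* afterwards. Its *pool* is $S_r^0$ while it is climbing, and $S_r^{\operatorname{sign}W_r}$ once it is ready.

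A run at the largest scale takes any $6r$ coordinates and gives each a sign $o_i$ with $o_ix_i\ge0$. A run at any other scale removes its $6r$ coordinates from its parent's pool. A coordinate also leaves its set when it is refreshed. A run is *worn* once at least $r$ coordinates have left it, for either reason. The sets of a finished run are discarded.

**Definition of the adversary.** Start runs at all scales, from largest to smallest. Each round has three stages.

1. Each climbing counter changes by $+\sigma_r$ if $\kappa=1$, or by an independent fair $\pm\sigma_r$ if $\kappa=2$. Each $i\in S_r^j$ moves by $j\,o_i$ times this change.
2. The scheduler acts.
3. Find the largest scale whose run is worn or whose parent has just become ready, if there is one. Restart it and all smaller scales, from largest to smallest.

Whenever a run below the largest scale starts, its parent is not worn. The parent's pool therefore has more than $r^+\ge6r$ coordinates, and the construction is well defined. All active sets are disjoint.

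**Checking the budget.** At most $4r$ coordinates move at scale $r$, and

$$\sum_r4r\sigma_r^{2\kappa}\le\frac{4R^2}{\epsilon^2}\sum_r\frac{h_r^{2\kappa+2}}{a_r^2}=\frac{4R^2(2\epsilon)^{2\kappa+2}}{\epsilon^2\tilde A^2}\le C_\kappa^2.$$

The first step uses Eq. 6. The second uses $h_r^{2\kappa+1}/a_r^2=(2\epsilon)^{2\kappa+1}/\tilde A^2$, and the third uses the choice of $R$. When $\kappa=2$, we also get $\sigma_r^4\le C_2^2/s\le b^4$. Hence Eq. 1 holds.

**Many runs must start.** After stage 3, every $i\in S_r^j$ satisfies

$$o_ix_i\ \ge\ jW_r+\sum_{r'>r,\ r'\text{ ready}}h_{r'}.$$

This holds when the run starts, by the definition of the parent's pool. It persists because refreshed coordinates leave, and because the run ends whenever a larger scale restarts or becomes ready.

The smallest scale has no child, so it is not worn after stage 3. Its pool contains more than $s$ coordinates, each with error at least $\sum_{r\text{ ready}}h_r$. This sum must therefore be at most $\epsilon$. So the climbing scales have total width at least $\epsilon$ at the start of every round.

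Consider $H$ rounds. Let $U_r$ be the number of rounds that scale $r$ begins climbing, and let $J_r$ be the number of runs it starts. We have shown $\sum_rh_rU_r\ge\epsilon H$.

Conditional on the past at its start, a run climbs for at most $M_r^\kappa$ rounds in expectation. For $\kappa=2$, this is the mean exit time of a simple random walk from $(-M_r,M_r)$. Thus $\mathbb EU_r\le M_r^\kappa\,\mathbb EJ_r$, and Eq. 6 gives

$$\mathbb E\sum_rT_rJ_r\ge RH/4. \tag{7}$$

**Charging the runs.** Let $q_k$ be the batch size in round $k$. Each worn run has lost at least $r$ coordinates to refreshes or to its child. So the number of worn runs at scale $r$ is at most $\big(\sum_k\min(q_k,r)+6r^-J_{r^-}\big)/r$. Every other start is caused by the parent starting or becoming ready. Hence

$$T_rJ_r\le2T_rJ_{r^+}+6t_rr^-J_{r^-}+t_r\sum_k\min(q_k,r).$$

At the largest scale, the first term is replaced by $T_r$. At the smallest, the second term is absent.

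By Part 2 of Lemma B.8, $2T_r\le\frac2{16}T_{r^+}$ and $6t_rr^-\le\frac6{16}T_{r^-}$. Summing over $r$ and applying Part 3,

$$\sum_rT_rJ_r\le T_n+\frac12\sum_rT_rJ_r+3\sum_kT_{q_k}.$$

With Eq. 7, the expected cost is at least $RH/24-T_n/3$. Part 1 of Lemma B.8 finishes the proof. □

### B.7 LOWER BOUND FOR COARSE NOISE

This subsection proves Lemma B.4. Write $G=G_K(m)$.

*Proof.* **Choosing a chain.** We construct a chain all of whose links are at least $G/2$. Set $N_0=n$ and $N_K=m$. For $\ell=1,\dots,K-1$, let $N_\ell$ be the smallest scale $r\in[m,N_{\ell-1}]$ with $\sqrt{N_{\ell-1}}\,t_r<G$. If none exists, the step *fails* and we set $N_\ell=N_{\ell-1}$.

After a failure, all later steps fail. All links from the first failure on, including the last link, are at least $G$.

At a successful step we have $N_\ell>m$. Otherwise, padding with copies of $m$ would give a chain with all links below $G$. Minimality of $N_\ell$ and $t_{N_\ell/2}\le2t_{N_\ell}$ then show that its link is at least $G/2$. If no step fails, the last link is at least $G$ by the definition of $G$.

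**Definition of the adversary.** Let $b'=\min(b,2\epsilon/K)$, so that $Kb'>\epsilon$. All errors will be multiples of $b'$. Put

$$E_\ell=\{i:|x_i|\ge\ell b'\},\qquad Q_\ell=m+\frac1{2K}\sum_{j=\ell}^{K-1}N_j\le\frac32N_\ell.$$

At the start of a round, $|E_0|\ge Q_0$ and $|E_K|<Q_K$. Choose $\ell$ with $|E_{\ell-1}|\ge Q_{\ell-1}$ and $|E_\ell|<Q_\ell$. The set $S=E_{\ell-1}\setminus E_\ell$ has more than $N_{\ell-1}/(2K)$ members. Let

$$u=\min\Big\{\frac{N_\ell}{2K},\ \frac{C_2\sqrt{|S|}}{b'^2}\Big\}.$$

Round $u$ randomly to an adjacent integer, preserving its mean. Choose that many members of $S$ uniformly, and move each by a fair $\pm b'$. The drift is zero, and $\sum_i\gamma_i^2=b'^4u^2/|S|\le C_2^2$.

**Bounding the potential.** Consider the bounded potential

$$\Phi=\sum_{j=1}^Kj\,t_{N_j}\min(|E_j|,3N_j).$$

In expectation, at least $u/2$ coordinates enter $E_\ell$ and at most $u/2$ leave $E_{\ell-1}$. The cap $3N_\ell$ is not exceeded, and no other $E_j$ changes. Since $t_{N_\ell}\ge t_{N_{\ell-1}}$, the expected increase of $\Phi$ is at least

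$$\frac u2\big(\ell\,t_{N_\ell}-(\ell-1)t_{N_{\ell-1}}\big)\ge\frac{u\,t_{N_\ell}}2=\Omega\big(K^{-1}\min\{T_m,\lambda_2G\}\big).$$

We always have $t_N\min(q,N)\le T_q$. So refreshing $q$ coordinates decreases $\Phi$ by at most $3K^2T_q$. Comparing the increases and decreases over many rounds proves the lemma. □

### B.8 EXAMPLES

**Example B.9** (Power laws)**.** *Fix $0<\beta<1$. Let $T_r=s$ for $r\le s$, and $t_r=(s/r)^\beta$ for $r\ge s$. With $\nu=n/s$, the prices in Eq. 2 are, up to constants depending on $\beta$ and $p$,*

$$A_p(s)\asymp\sqrt s\cdot\begin{cases}\nu^{1/2-\beta},&\beta<1/2,\\ \log^{1/p}\nu,&\beta=1/2,\\ 1,&\beta>1/2,\end{cases}\qquad G_K(s)\asymp\sqrt s\,\nu^{e_K},\quad e_K=\frac1{2\sum_{j=0}^{K-1}(2\beta)^j}.$$

*Proof.* The first formula follows from $a_r=\sqrt s\,(r/s)^{1/2-\beta}$.

For the second, write $N_\ell=s\nu^{c_\ell}$. Link $\ell$ equals $\sqrt s\,\nu^{c_{\ell-1}/2-\beta c_\ell}$. These exponents, weighted by $(2\beta)^{\ell-1}$, telescope to $1/2$. So one of them is at least $e_K$. All of them equal $e_K$ when $c_\ell=2e_K\sum_{j<K-\ell}(2\beta)^j$. Rounding to scales changes each link by a constant factor. □

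**Comparing with the drift bound of MONGOOSE.** Hölder's inequality gives $A_{2/3}(s)=O(\|g\|_2\log n)$, so our drift bound is never worse than the earlier one. In Example B.9 it saves the whole logarithm when $\beta\ne1/2$. When $\beta=1/2$ and $\nu=n^{\Omega(1)}$, no scheduler can remove that logarithm.

**Comparing with the variance bound of MONGOOSE.** For every finite $K$, we have $e_K>\max(0,1/2-\beta)$. Thus, when $\nu=n^{\Omega(1)}$, jumps of any fixed fraction of $\epsilon$ make noise polynomially more expensive than $\|g\|_2$.

The case $K=1$ can be checked directly. Take $\beta=1/2$, $n$ a power of four and $s\le\sqrt n/4$. In each round, independently, move $\sqrt n$ random coordinates by a fair $\pm3\epsilon$. Then $\lambda_1=0$ and $\lambda_2=9$. Every scheduler must refresh at least $\sqrt n-2s$ coordinates per round, at cost $\Omega(\sqrt s\,n^{1/4})$. Yet $\|g\|_2=O(\sqrt{s\log n})$.

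The discrepancy comes from Lemmas B.5 and B.6 of Chen et al. They move the coefficient $g_{\pi^{-1}(i)}$ outside an expectation, although the sorting permutation $\pi$ depends on the noise being averaged. The linear term in their Eq. 10 therefore need not vanish. This issue does not arise for deterministic movement.

## C OBLIVIOUS DRIFT

We now identify a setting in which $\|g\|_2$ is exactly the right price.

**Theorem C.1** (Oblivious drift)**.** *Suppose the weight sequence is fixed in advance and satisfies Eq. 1 with no noise. Some randomized online scheduler always meets the accuracy requirement and has amortized cost at most $3\sqrt3\,\lambda_1\|g\|_2$. If $\lambda_1\le\sqrt s$, there is such a sequence on which every schedule costs $\Omega(\lambda_1\|g\|_2)$, even with knowledge of the future.*

*Proof.* **Definition of the scheduler.** Each coordinate has a slack $u_i\in(0,1]$, initially $1$. In each round, put

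$$\Delta_i=\|\mu_i\|/\epsilon,\qquad \vartheta_i=\min(1,\Delta_i/u_i),\qquad p_i=1-(1-\vartheta_i)^3.$$

Draw one uniform $U\in(0,1)$ and *mark* every $i$ with $p_i\ge U$. A marked coordinate resets $u_i$ to $1$ and joins a waiting set. An unmarked coordinate decreases $u_i$ by $\Delta_i$, which leaves it positive. When the waiting set has at least $s$ members, refresh and empty it.

A coordinate that is not waiting has travelled less than $\epsilon$ since its copy was stored. So the accuracy requirement always holds.

**Bounding the cost.** Charge $g_1+\dots+g_q$ to a round with $q$ marks. These marks enter a batch of size at least $\max(q,s)$, whose cost per coordinate is at most $g_q$. Hence the charges cover the cost.

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted probabilities. Given the past, the expected charge is $\sum_jg_jp_{(j)}\le\|g\|_2\|p\|_2$. Since $p_i\le3\Delta_i/u_i$, it suffices to prove $\mathbb E[u_i^{-2}]\le3$.

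Drop the index $i$. Write $Y=u^{-2}$, and let $Y'$ be its next value. With $\vartheta_0=\min(1,\sqrt3\,\Delta)$,

$$\mathbb E[Y'\mid Y]=(1-\vartheta)Y+p\le Y+\vartheta(3-Y)\le Y+\vartheta_0(3-Y).$$

The second step uses $p\le3\vartheta$. The third holds because $\vartheta$ is non-decreasing in $Y$ and equals $\vartheta_0$ at $Y=3$. The sequence is fixed in advance, so $\vartheta_0\in[0,1]$ is deterministic. Induction gives $\mathbb EY\le3$.

**Lower bound.** Assume $\lambda_1>0$, and move coordinate $i$ at constant velocity $C_1g_i/\|g\|_2$. Take $P$ from Lemma B.8 with $p=2$ and $m=s$. For $r\in P$, let

$$M_r=\Big\lceil\frac{3\|g\|_2}{\lambda_1t_r}\Big\rceil\le\frac{4\|g\|_2}{\lambda_1t_r},$$

where the inequality uses $\|g\|_2\ge\sqrt s\,t_s\ge\lambda_1t_r$.

Since $g_{2r}\ge t_r/2$, each of the first $2r$ coordinates moves more than $\epsilon$ in any $M_r$ consecutive rounds. At least $r$ of them must be refreshed in that window. Over $H$ rounds, this gives $\sum_k\min(q_k,r)\ge r\lfloor H/M_r\rfloor$. By Parts 3 and 1 of Lemma B.8, the amortized cost is at least

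$$\frac13\sum_{r\in P}\frac{T_r}{M_r}\ge\frac{\lambda_1}{12\|g\|_2}\sum_{r\in P}a_r^2=\Omega(\lambda_1\|g\|_2).\qquad\square$$

Against a deterministic scheduler, the drift adversary of Section B.6 produces a fixed sequence. So in the range of Eq. 2, randomization gains a factor of exactly $\Theta(A_{2/3}(s)/A_2(s))$ on fixed sequences. This factor can be $\Theta(\log n)$.

## D RELATED WORK

### D.1 LAZY MAINTENANCE

The scheduler of Chen et al. (2021) adapts the projection maintenance of Cohen et al. (2019). Refreshing the largest errors early and paying with a smooth potential are ideas from that work. Cohen et al. attribute a factor $\log n$ in their running time to their rule for growing a batch. The same factor appears in the deterministic data structure of van den Brand (2020). The solver of Cohen et al. keeps its steps within $O(1/\log n)$ in $\ell_\infty$, so our polynomial lower bounds do not contradict its running time.

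Lee & Vempala (2021) present a clock-based schedule that refreshes $O(4^\ell\lambda_1^2\log^2n)$ coordinates every $2^\ell$ rounds. Adil et al. (2024) give a schedule for $\ell_3$-stable sequences. These works prove upper bounds. We know of no earlier matching lower bound for general batch costs, and no earlier characterization of the dependence on jump size.

### D.2 CUP GAMES AND OTHER TOOLS

Raising nested, shrinking groups is the classical lower-bound strategy in cup games (Dietz & Sleator, 1987). Random thresholds are known to help against an oblivious filler (Bender et al., 2019). Our adversary differs in running every scale simultaneously under one $\ell_2$ budget and in using mean-zero noise to gain height.

The threshold rule of Section B.3 has the form of the step-up procedure of Benjamini & Hochberg (1995). Rounding with one shared threshold in Section C is the standard interpretation of the extension of Lovász (1983). The peak selection in Lemma B.8 is a version of the frequency envelope argument from harmonic analysis.

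## E DISCUSSIONS

Bounds on drift and variance alone do not give the savings that $\|g\|_2$ suggests. The size of individual jumps also matters, and in Example B.9 each increase in $K$ lowers the exponent.

Our lower bounds concern schedulers in the batch cost model. They do not apply to all nearest neighbor data structures, and we do not claim that SGD produces the hard processes. Part 2 of Theorem B.1 is tight up to constants for fixed $b/\epsilon$. It leaves a gap polynomial in $K$ and $1/\delta$, and it omits the transition points where $\epsilon/b$ is an integer. We have not determined the exact cost of bounded noise that is independent of the scheduler's coins.
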